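\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pl}{\mathrm{plain}}
\newcommand{\rk}{\mathrm{risk}}
\newcommand{\TV}{\mathrm{TV}}

\title{Single Trajectory Conformal Prediction\\ without Mixing or Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct prediction sets that control risk at a prescribed time $T+1$, using one trajectory of an unknown system that need not be stationary, ergodic or contractive. First, we show that repetition can take the place of mixing: if some state of the system, possibly hidden, is visited $N$ times early in the trajectory, the risk is within $\tilde O(N^{-1/2})$ of its target. This gives error $\tilde O(\sqrt{d/T})$ for every hidden Markov model with $d$ states and every initial condition, and it covers nonlinear systems with arbitrary measurable dynamics. Next, we show that the same algorithm has error $\tilde O(n/\sqrt T)$ on every marginally stable Gaussian linear system of dimension $n$, observed through any sensor. Both rates are optimal up to logarithms, and no comparable guarantee exists for explosive systems. The algorithm runs in polynomial time, knows nothing about the system, competes in interval score with an oracle, and with high probability returns the usual empirical threshold on iid data. The proofs convert an adversarial online guarantee into a guarantee at a fixed time. The main step shows that a sequence with small sums on two-dimensional arithmetic progressions is nearly orthogonal to every renewal sequence.
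\end{abstract}

\section{Introduction}

A controller that relies on a learned model needs to know how wrong the model may be at the moment of acting. Conformal prediction (CP) \cite{vovk2005} and risk-controlling prediction sets (RCPS) \cite{bates2021} answer this question for blackbox models when data is exchangeable. A physical system often supplies only one trajectory, started from whatever state it happened to be in.

Lee and Matni \cite{lee2024} asked what makes CP from one trajectory easy or hard. They bounded the excess risk of RCPS in terms of mixing coefficients for asymptotically stationary, contractive systems. For other systems, including marginally stable ones, their bound contains a discrepancy term that is unknown and need not vanish. They also asked for a common treatment of online and offline CP. The following example shows that outside the mixing regime, neither the usual offline algorithm nor the usual online guarantee is enough.

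\begin{example}[A repeating task]\label{ex:cycle}
A machine repeats a cycle of $d$ phases, and the phase is not observed. The prediction error is uniform on $(1/2,1]$ in one phase and on $(0,1/2]$ in the others. Suppose time $T+1$ falls in the difficult phase, the target miscoverage is $\eps$, and $d\ge1/\eps$. Then the empirical $(1-\eps)$-quantile of past errors fails at time $T+1$ with probability one, however large $T$ is. A predictor that fails exactly in the difficult phase still has long-run miscoverage at most $\eps$.
\end{example}

We show that mixing and stationarity can both be dropped. The obstacle to prediction at a fixed time is a system that keeps an accurate clock, since such a system can behave well for $T$ steps and then change. A time-invariant system that returns many times to one state loses track of time, except for arithmetic information such as its phase in a cycle. We make the prediction errors balanced on enough arithmetic patterns that this remaining information cannot bias them.

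We give one algorithm, which takes only $\eps$ and $T$ as parameters, and prove the following.
\begin{itemize}
\item In Section~\ref{sec:alg}, we define balanced RCPS. Its errors are balanced on two-dimensional arithmetic progressions for every data sequence. On iid data it agrees with ordinary RCPS with probability $1-2/T$. See Theorem~\ref{thm:alg}.
\item In Section~\ref{sec:rec}, we prove the main result. If some hidden state is visited $N$ times in the first quarter of the trajectory, the risk at time $T+1$ is $\eps\pm O(N^{-1/2}\log^3T)$. This applies to all finite hidden Markov models. For $x_{t+1}=f_\star(x_t)+w_t$ with smooth noise, it yields a certificate that can be read off the data and is valid for every measurable $f_\star$. See Theorem~\ref{thm:main} and Corollaries~\ref{cor:hmm} and~\ref{cor:nonlinear}.
\item In Section~\ref{sec:lin}, we treat marginally stable linear systems, which may never return to any region. The error is $O(n\sqrt{\log T/T})$, uniformly over system matrices and sensors. See Theorem~\ref{thm:lin}.
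\item In Section~\ref{sec:low}, we show that these rates are optimal up to logarithms, that explosive systems are out of reach, and that the guarantees cannot be made conditional on the trajectory. See Theorem~\ref{thm:low}.
\end{itemize}

\subsection{Related Work}

\paragraph{Conformal prediction with dependent data.}
Fixed-time guarantees for split CP are known under mixing \cite{oliveira2024,zheng2024,lee2024}, under stationarity with summable functional dependence \cite{zhai2026}, and under local stationarity with weak dependence \cite{halkiewicz2026}. Barber and Pananjady \cite{barber2026} bound the coverage loss on stationary data by $\min_\tau\{\tau/(T+1)+2\beta(\tau)\}$, which is better than our bound when mixing is fast. Their switch coefficients, like the total variation terms of \cite{barber2023}, are defined for all processes. No analysis of split CP can give a small bound in Example~\ref{ex:cycle}, however, because the method fails there. Nettasinghe et al.\ \cite{nettasinghe2023} use partial exchangeability for finite hidden Markov models, but need the hidden states to be observed during calibration. To our knowledge, no earlier nontrivial method has vanishing fixed-time coverage error uniformly over $d$-state hidden Markov models, or over marginally stable systems with arbitrary sensors.

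\paragraph{Online conformal prediction.}
Online methods control time-averaged coverage on arbitrary sequences \cite{gibbs2021}, also within groups \cite{bastani2022}. Angelopoulos et al.\ \cite{angelopoulos2024} add convergence on iid data, and Gui, Barber and Ma \cite{gui2026} determine the optimal tradeoff between the adversarial and iid guarantees. As in \cite{gui2026}, our algorithm follows the usual rule until a constraint is threatened. Its other ingredients are also standard: time selection functions \cite{blum2007}, multiplicative weights over many objectives \cite{lee2022}, and the product update of \cite{cesabianchi2007}. What is new is the choice of objectives and the proof that they control a single prescribed time.

\paragraph{Learning without mixing.}
Marginally stable linear systems can be identified without mixing when the model is well specified \cite{simchowitz2018}. Han et al.\ \cite{han2023,han2024} predict stationary Markov and hidden Markov processes without mixing by averaging an online predictor over window lengths. We borrow this device. Its usual justification is stationarity, and most of our work goes into removing that assumption. Closest in spirit is the bound of Norris, Peres and Zhai \cite{norris2017}: from any start, a $d$-state chain visits a new state at time $t>d$ with probability at most $d^2/t$. Our proofs also use the entropy method for random walks \cite{kaimanovich1983,benjamini2015}, the idea of finding progressions among the almost-periods of a convolution \cite{croot2010}, and the splitting of Markov chains \cite{nummelin1978,mykland1995}.

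\section{Problem Formulation}

Let $Z_t=(x_t,y_t)$, $t\ge1$, be a stochastic process. We observe $Z_{1:T}$ and are tested on $Z_{T+1}$. A fixed blackbox model supplies nested prediction sets $C_\lambda(x)$, $\lambda\in[0,1]$. Write $\ell_t(\lambda)=\ell(y_t,C_\lambda(x_t))\in[0,1]$ for the loss. We assume that $\ell_t$ is nonincreasing and right-continuous, with $\ell_t(0)\ge\eps$ and $\ell_t(1)=0$, where $\eps\in(0,1)$ is the risk tolerance. The main example is miscoverage, $\ell_t(\lambda)=\one(s_t>\lambda)$, for a nonconformity score $s_t=s(x_t,y_t)\in(0,1]$. Any real score can be brought into this range by an increasing map.

We want a threshold $\hat\lambda$, computed from $Z_{1:T}$ and independent randomness, with $\E\,\ell_{T+1}(\hat\lambda)\approx\eps$. This alone can be achieved by a useless rule that chooses at random between the empty set and the whole space. We therefore also control
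\[
\Psi_t(\lambda)=\eps\lambda+\int_\lambda^1\ell_t(u)\,du .
\]
This function is convex and $1$-Lipschitz, and its expectation is minimized where the true risk crosses $\eps$. For intervals $\hat f(x)\pm\lambda$ and the miscoverage loss, it is $\eps/2$ times the interval score \cite{gneiting2007}.

Throughout, $T\ge12$ and $m=\lfloor T/4\rfloor$. The \emph{plain} threshold is the RCPS rule of \cite{lee2024} applied to the latest $2m$ samples:
\begin{equation}\label{eq:plain}
\lambda^{\pl}_t=\inf\Big\{\lambda\in[0,1]:\ \frac1{2m}\sum_{i=t-2m}^{t-1}\ell_i(\lambda)\le\eps\Big\}.
\end{equation}
We measure validity and efficiency together by
\[
\err=\max\Big\{\,\big|\E\ell_{T+1}(\hat\lambda)-\eps\big|,\ \
\E\Psi_{T+1}(\hat\lambda)-\min_{\lambda}\E\Psi_{T+1}(\lambda),\ \
\E\Psi_{T+1}(\hat\lambda)-\E\Psi_{T+1}(\lambda_{T+1}^{\pl})\Big\}.
\]
The second term compares $\hat\lambda$ with an oracle that knows the law of $Z_{T+1}$. Expectations are over the trajectory, the test point and the algorithm's randomness.

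\begin{definition}[State process]
A time-homogeneous Markov chain $(H_t)_{t\ge1}$ on a standard Borel space is a \emph{state process} for $Z$ if there is a probability kernel $Q$ such that, for every $t$, the conditional law of $Z_{t:\infty}$ given $H_{1:t}$ is $Q(H_t,\cdot)$. Its \emph{visit count} is
\[
N_T=\max_h\ \#\{t\le m:\ H_t=h\}.
\]
\end{definition}

For example, $H$ is a state process if $Z_t$ is a fixed function of $H_t,H_{t+1},\dots$ and of independent iid noise $v_t,v_{t+1},\dots$. This includes hidden Markov models with arbitrary emission laws and, after shifting the time index, predictors with finite memory. The state process appears only in the analysis, and its initial law is arbitrary.

\subsection{Notation}
We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $[m]=\{1,\dots,m\}$. Logarithms are natural, and $j=\lceil\log_2T\rceil$. For measures and functions on $\Z$, $*$ is convolution, powers are convolution powers, and $\delta_a$ is the unit mass at $a$. Vectors in $\R^m$ are extended by zero to $\Z$. Total variation distance takes values in $[0,1]$, and $\rho(A)$ is the spectral radius of $A$.

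\section{Balanced Risk-Controlling Prediction Sets}\label{sec:alg}

In this section we build an online algorithm whose errors cancel on arithmetic patterns of times. We then make it an offline rule by starting it at a random time.

\subsection{Preliminaries}

\begin{definition}[Progressions and balance]
A \emph{progression} is a set of integers $\{a+ig+i'c:\ 0\le i<I,\ 0\le i'<J\}$ whose $IJ$ listed elements are distinct. Let $\mathcal P$ consist of the nonempty intersections of $[m]$ with progressions of diameter at most $4T$. For $\Lambda\ge1$, a vector $e\in[-1,1]^m$ is \emph{$\Lambda$-balanced} if
\[
\Big|\sum_{k\in P}e_k\Big|\le\Lambda\sqrt{|P|}\qquad\text{for all }P\in\mathcal P .
\]
\end{definition}

Each member of $\mathcal P$ is described by five integers of size $O(T)$, so $|\mathcal P|\lesssim T^5$. Every subinterval of $[m]$ belongs to $\mathcal P$. The expectation of a random $\Lambda$-balanced vector is $\Lambda$-balanced.

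The next fact lets one randomized threshold serve validity and efficiency at once.

\begin{proposition}[Exponential perturbation]\label{prop:exp}
Let $a\in\R$, $b>0$ and $q\in[0,1]$. Let $\lambda$ be the projection of $q+a\xi/b$ onto $[0,1]$, where $\xi$ is exponential with mean one. For every loss curve $\ell$ and its associated $\Psi$,
\[
a\big(\E\ell(\lambda)-\eps\big)+b\big(\E\Psi(\lambda)-\Psi(q)\big)\le0 .
\]
\end{proposition}

\begin{proof}
Extend $\ell$ to $\R$ by its values at $0$ and $1$, and extend $\Psi$ by $\Psi'=\eps-\ell$. Projection onto $[0,1]$ preserves $\ell$, and it does not increase $\Psi$ because $\ell(0)\ge\eps\ge\ell(1)$. With $\theta=a/b$, integration by parts gives $\E\Psi(q+\theta\xi)-\Psi(q)=\theta\,\E[\eps-\ell(q+\theta\xi)]$. Multiply by $b$.
\end{proof}

\subsection{Results}

The online algorithm reads a sequence $z=(z_1,z_2,\dots)$. In round $k\in[m]$ it has seen $z_1,\dots,z_{2m+k-1}$, and it chooses a distribution for a threshold $\lambda_k$. It then sees the curves $\ell^{(k)},\Psi^{(k)}$ of $z_{2m+k}$.

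Let $\mathcal Q=\{0,1/T,\dots,1\}\cup\{\pl\}$ be the set of comparators. In round $k$, comparator $q$ proposes a threshold $q_k$. This is $q$ itself for a grid point, and the rule \eqref{eq:plain} on the preceding $2m$ samples for $q=\pl$. A \emph{test} is a triple $(P,i,s)$ with $P\in\mathcal P$, $i\in\{\rk\}\cup\mathcal Q$ and $s\in\{-1,1\}$. Let $\mathcal T$ be the set of tests, and put
\[
\eta_P=\min\Big\{\frac14,\sqrt{\frac{\log T}{|P|}}\Big\},\qquad \beta=\sqrt{\frac{\log T}{m}}\le1 .
\]
Each test has a weight $W_k(P,i,s)$, with $W_0=1$. Let $M_k$ be the average weight. Round $k$ is as follows.

\begin{enumerate}
\item Compute $b^i=|\mathcal T|^{-1}\sum_{P\ni k}\sum_s s\,\eta_PW_{k-1}(P,i,s)$ for each $i$, and $b=\sum_{q\in\mathcal Q}(b^q)_+$.
\item If $M_{k-1}\le T$, let $\lambda_k$ be the plain threshold. Otherwise make a \emph{correction}. If $b>0$, draw $q$ with probability $(b^q)_+/b$ and let $\lambda_k$ be the projection of $q_k+b^{\rk}\xi/b$ onto $[0,1]$, for an independent standard exponential $\xi$. If $b=0$, let $\lambda_k=\one(b^{\rk}>0)$.
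\item With expectations over the draw of $\lambda_k$ only, set
\[
e^{\rk}_k=\E\ell^{(k)}(\lambda_k)-\eps,\qquad
e^q_k=\begin{cases}\E\Psi^{(k)}(\lambda_k)-\Psi^{(k)}(q_k),& b^q\ge0,\\[2pt]
\big(\E\Psi^{(k)}(\lambda_k)-\Psi^{(k)}(q_k)\big)_+,& b^q<0.\end{cases}
\]
\item Update $W_k(P,i,s)=W_{k-1}(P,i,s)\big(1+\one(k\in P)\,\eta_P(se_k^i-\beta)\big)$.
\end{enumerate}

Each $e_k^i=e^i_k(z)\in[-1,1]$ is a deterministic function of the sequence. The positive part in step 3 makes $e_k^q$ an upper bound on the regret whose sums can be controlled from both sides, as Section~\ref{sec:rec} requires.

\paragraph{Balanced RCPS.} Put $t_0=T+2-2m$. Draw $K$ uniformly from $[m]$, run the online algorithm on the sequence that starts at $Z_{t_0-K}$, and return $\hat\lambda=\lambda_K$.

Round $K$ of this run predicts $Z_{T+1}$, so only the training trajectory is used. For the miscoverage loss the expectations in step 3 have closed forms, and the number of operations is polynomial in $T$.

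\begin{theorem}[Balanced RCPS]\label{thm:alg}
\leavevmode
\begin{enumerate}
\item[(a)] There is $\Lambda\lesssim\sqrt{\log T}$ such that $(e_k^i(z))_{k\in[m]}$ is $\Lambda$-balanced for every sequence $z$ and every $i$.
\item[(b)] If the data is iid and $R(\lambda)=\E\ell_1(\lambda)$ is continuous, then $\hat\lambda=\lambda_{T+1}^{\pl}$ with probability at least $1-2/T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The update gives
\begin{equation}\label{eq:drift}
M_k-M_{k-1}\le\sum_i\big(b^ie_k^i-\beta|b^i|\big).
\end{equation}
Moreover $b^qe_k^q\le0$ whenever $b^q<0$.

(a) In a correction round with $b>0$, apply Proposition~\ref{prop:exp} with $a=b^{\rk}$ and average over $q$. This gives $\sum_ib^ie_k^i\le0$. If $b=0$, the same follows from $\ell^{(k)}(0)\ge\eps\ge\ell^{(k)}(1)$. Thus $M$ does not increase in correction rounds. In any round each weight is multiplied by a number in $[1/2,5/4]$. Hence $M_k\le5T/4$ for all $k$, and every test has $\log W_m\le\log(2T|\mathcal T|)\lesssim\log T$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
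\[
s\sum_{k\in P}e_k^i\le\frac{\log(2T|\mathcal T|)}{\eta_P}+4\eta_P|P|+\beta|P| .
\]
If $|P|\ge16\log T$, the right side is $\lesssim\sqrt{|P|\log T}$. Otherwise the left side is at most $|P|\le4\sqrt{|P|\log T}$.

(b) Fix $K$, and let $p_k$ be the plain threshold in round $k$. If $R(p_k)>\eps+\beta$, the empirical risk is at most $\eps$ at a fixed point where $R=\eps+\beta$. If $R(p_k)<\eps-\beta$, it exceeds $\eps$ at a fixed point where $R=\eps-\beta$. By Hoeffding's inequality, $|R(p_k)-\eps|\le\beta$ for all $k$, except with probability $2me^{-4m\beta^2}\le1/T$.

Stop the run just before the first round with $|R(p_k)-\eps|>\beta$ or $M_{k-1}>T$. Both conditions are determined by earlier data. In each round before stopping, $\lambda_k=p_k$, so the conditional mean of $e_k^{\rk}$ is at most $\beta$ in absolute value. If $b^q\ge0$, convexity bounds the conditional mean of $e^q_k$ by $(\eps-R(p_k))(p_k-q_k)\le\beta$. By \eqref{eq:drift}, the stopped process $M$ is a nonnegative supermartingale with $M_0=1$. It exceeds $T$ with probability at most $1/T$. Outside these two events no correction is made.
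\end{proof}

To analyze other processes, define
\[
\bar E^i=\frac1m\sum_{k=1}^me_k^i(Z_{t_0-k:\infty}),\qquad\text{where }m<t_0-k\le T .
\]
Given the trajectory, the conditional mean of $\ell_{T+1}(\hat\lambda)-\eps$ is $\bar E^{\rk}$, and the conditional mean regret to comparator $q$ is at most $\bar E^q$. Since $\Psi_{T+1}$ is $1$-Lipschitz,
\begin{equation}\label{eq:reduction}
\err\le\max_i|\E\bar E^i|+\frac1T .
\end{equation}
Balance does not bound $\bar E^i$ directly, because each term comes from a different run. For a state process $H$, set
\[
\bar e^{\,i}_k(h)=\int e^i_k(z)\,Q(h,dz).
\]
Then $\bar e^{\,i}(h)$ is $\Lambda$-balanced for every $h$, and $\E[e^i_k(Z_{t:\infty})\mid H_{1:t}]=\bar e^{\,i}_k(H_t)$. It remains to understand how the law of $H_t$ varies with $t$.

\section{Risk Control from Repeated States}\label{sec:rec}

The probability that a chain occupies its starting state, as a function of time, is a renewal sequence. Over a finite horizon such a sequence can combine many approximate periods and time scales. In this section we show that balance on the polynomially many sets in $\mathcal P$ controls all renewal sequences at once.

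\subsection{Preliminaries}

Let $\tau$ be a random variable in $\{1,2,\dots,\infty\}$, and let $\pi$ be the law of $\min(\tau,T+1)$. Let $S_r$ be the sum of $r$ independent draws from $\pi$, and define
\[
u=\sum_{r\ge0}\pi^r,\qquad U=\sum_{t=0}^Tu(t)=\sum_{r\ge0}\Pb(S_r\le T)\in[1,T+1],\qquad \mu=\E S_1=\sum_{a=0}^T\Pb(\tau>a).
\]
On $\{0,\dots,T\}$, $u$ is the renewal sequence of $\tau$. Decomposing by the last renewal gives $\sum_{a\ge0}\Pb(S_1>a)u(t-a)=1$ for $t\ge0$. Summing over $t\le2T$ yields
\begin{equation}\label{eq:wald}
\mu U\le2T+1 .
\end{equation}

\begin{proposition}[Balance against renewal sequences]\label{prop:renewal}
For every law of $\tau$, every $\Lambda$-balanced $e$, and every integer $x\le T+1$,
\[
|(u*e)(x)|\lesssim\Lambda\sqrt U\log^2T .
\]
\end{proposition}

The trivial bound is $U$, so this is square-root cancellation. We will smooth $e$ by averages of powers of $\pi$, and find a large progression of shifts that barely change each average. The following combinatorial statement supplies the progression.

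\begin{proposition}[Quadratic growth gives a progression]\label{prop:gap}
Let $\varphi:\Z\to[0,\infty)$ be even and subadditive, with $\varphi(0)=0$, and let $B(\delta)=\{a:\varphi(a)\le\delta\}$. Let $0<\nu\le2^j$. Suppose $B(\delta)$ has at least $\lfloor\delta^2\nu\rfloor$ nonzero elements for every $\delta\in(0,1]$. Then $B(1/2)$ contains a progression with at least $\nu/(3200j^2)$ elements.
\end{proposition}

\begin{proof}
Put $\eta=1/(4j)$, so that the required size is $\eta^2\nu/200$. We may assume $\eta^2\nu>200$, since otherwise $\{0\}$ suffices. Let $I(r)$ be the supremum of the integers $I\ge0$ for which $\{ig:|i|\le I\}\subseteq B(r)$ for some integer $g\ge1$. Some nonzero $g$ has $\varphi(g)\le\nu^{-1/2}$, so $I(1/4)\ge\lfloor\sqrt\nu/4\rfloor\ge\sqrt\nu/8\ge1$. We may also assume $I(1/2)<\eta^2\nu/200$, since otherwise a one-dimensional progression suffices. In particular $I(1/2)<2^j$. Hence some $r\in\{1/4,1/4+\eta,\dots,1/2-\eta\}$ satisfies
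\[
I(r+\eta)\le2I(r).
\]
Write $I=I(r)$ and let $g$ be a corresponding step. Put
\[
J=\Big\lfloor\frac{\eta^2\nu}{100I}\Big\rfloor\ge\frac{\eta^2\nu}{200I}\ge1,\qquad\delta=\frac\eta J .
\]
We have $I/J\ge100I^2/(\eta^2\nu)\ge1$ and $\delta^2\nu\ge100I/J$. So $B(\delta)$ has at least $99I/J$ nonzero elements. For each such element $c$,
\begin{equation}\label{eq:box}
ig+i'c\in B(r+\eta)\subseteq B(1/2)\qquad\text{whenever }|i|\le I,\ |i'|\le J .
\end{equation}
Call $c$ bad if the sums with $0\le i<I$ and $0\le i'<J$ are not all distinct. Since $IJ\ge\eta^2\nu/200$, it suffices to show that some $c$ is not bad.

If $c$ is bad, then $c/g=p/q$ in lowest terms, with $1\le|p|<I$ and $1\le q<J$. In particular $q$ divides $g$. Let $y$ be an integer with $|y|\le(Iq+J|p|)/2$. The equation $iq+i'p=y$ has a real solution with $|i|\le I/2$ and $|i'|\le J/2$. It also has integer solutions, and consecutive ones differ by $(p,-q)$. So it has an integer solution with $|i|\le I$ and $|i'|\le J$. By \eqref{eq:box}, $y\,(g/q)=ig+i'c\in B(r+\eta)$. It follows that
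\[
\big\lfloor(Iq+J|p|)/2\big\rfloor\le I(r+\eta)\le2I,
\]
and so $Iq+J|p|\le5I$. Thus $q\le5$ and $|p|\le5I/J$, which leaves at most $50I/J$ bad values of $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:renewal}]
For an integer $1\le L\le U$, let $\kappa_L=L^{-1}\sum_{i=0}^{L-1}\pi^i$. We first show that
\begin{equation}\label{eq:smooth}
\|\kappa_L^j*e\|_\infty\lesssim\Lambda\sqrt{\frac{\log^3T}{L}} .
\end{equation}
Write $\kappa=\kappa_L$ and $\varphi(a)=\|\delta_a*\kappa-\kappa\|_1$. This function is even and subadditive.

\emph{Step 1: many shifts have small $\varphi$.}
Let $\mathsf H_i$ be the Shannon entropy of $S_i$. For $i\le2T+1$, $S_i$ takes at most $iT+1\le T^3$ values, so $\mathsf H_i\le3\log T$. Let $1\le r\le L$. The mutual information between $S_r$ and $S_{r+i}$ is $\mathsf H_{i+r}-\mathsf H_i$. Pinsker's inequality therefore gives
\[
\E\|\delta_{S_r}*\pi^i-\pi^{i+r}\|_1\le\sqrt{2(\mathsf H_{i+r}-\mathsf H_i)} .
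\]
By telescoping, $\sum_{i<L}(\mathsf H_{i+r}-\mathsf H_i)\le3r\log T$. Also $\|\pi^r*\kappa-\kappa\|_1\le2r/L$. Averaging over $i<L$ and using Jensen's inequality,
\[
\E\varphi(S_r)\le\sqrt{\frac{6r\log T}{L}}+\frac{2r}L\le4\sqrt{\frac{r\log T}L}.
\]
Put $\nu=L/(64\log T)\le2^j$. If $\delta\le1$ and $1\le r\le\delta^2\nu$, Markov's inequality gives $\Pb(S_r\in B(\delta))\ge1/2$. The $S_r$ are positive and strictly increasing, so $B(\delta)$ has at least $\lfloor\delta^2\nu\rfloor/2$ positive elements. It has equally many negative ones. By Proposition~\ref{prop:gap}, $B(1/2)$ contains a progression $P$ with $|P|\gtrsim L/\log^3T$.

\emph{Step 2: $P$ has diameter at most $4T$.}
For $a>0$ we have $\varphi(a)\ge2\kappa([0,a))$. If $a\in B(1/2)$, the mean of $\kappa$ is therefore at least $3a/4$. That mean equals $(L-1)\mu/2$, which is at most $T+1/2$ by \eqref{eq:wald}. Hence $B(1/2)\subseteq[-2T,2T]$.

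\emph{Step 3: smoothing.}
Let $\psi$ be the uniform distribution on $P$. Reflections and translates of $P$ are progressions of the same diameter, so balance gives $\|\psi*e\|_\infty\le\Lambda/\sqrt{|P|}$. Since $P\subseteq B(1/2)$, we have $\|\kappa-\psi*\kappa\|_1\le1/2$. The identity
\[
\kappa^{i+1}*e=\kappa^{i+1}*\psi*e+(\kappa-\psi*\kappa)*\kappa^i*e
\]
gives $\|\kappa^{i+1}*e\|_\infty\le\Lambda/\sqrt{|P|}+\frac12\|\kappa^i*e\|_\infty$. Iterating, $\|\kappa^j*e\|_\infty\le2\Lambda/\sqrt{|P|}+2^{-j}$. As $2^{-j}\le1/T\le L^{-1/2}$, this proves \eqref{eq:smooth}.

\emph{Step 4: summing over scales.}
Let $L_\star$ be the largest power of two not exceeding $\max(1,U/j)$. Since $\kappa_1=\delta_0$ and $\kappa_{2L}=\kappa_L*\frac12(\delta_0+\pi^L)$,
\[
u=u*\kappa_{L_\star}^j+\sum_{L=1,2,4,\dots,L_\star/2}\omega_L*\kappa_L^j,
\qquad\omega_L=u*\Big(\delta_0-\Big(\frac{\delta_0+\pi^L}2\Big)^j\Big).
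\]
The sum is empty if $L_\star=1$. We have $u*(\delta_0-\pi^l)=\sum_{i<l}\pi^i$. Hence $\omega_L=\E\sum_{i<LY}\pi^i$ with $Y\sim\mathrm{Binomial}(j,1/2)$, which is a nonnegative measure of mass $Lj/2$. The function $\kappa_{L_\star}^j*e$ vanishes on nonpositive integers, so only $u(0),\dots,u(T)$ contribute to $(u*\kappa_{L_\star}^j*e)(x)$. By \eqref{eq:smooth},
\[
|(u*e)(x)|\lesssim\Lambda\log^{3/2}T\,\Big(\frac U{\sqrt{L_\star}}+\sum_{L=1,2,4,\dots,L_\star/2}j\sqrt L\Big)\lesssim\Lambda\log^{3/2}T\,\sqrt{jU}.\qedhere
\]
\end{proof}

\subsection{Results}

\begin{theorem}[Balanced RCPS, repeated states]\label{thm:main}
There is a universal constant $c_0$ with the following property. Let $H$ be any state process for the data, let $N\ge1$, and put $\gamma_N=c_0N^{-1/2}\log^3T$. Then balanced RCPS satisfies
\[
\err\le\gamma_N+\Pb(N_T<N)\qquad\text{and}\qquad
\E\big[\ell_{T+1}(\hat\lambda)\,\one(N_T\ge N)\big]\le\eps+\gamma_N .
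\]
\end{theorem}

The visit count plays the role of the sample size. The repeated state may be unobserved and may differ from one trajectory to another. The system may also leave it forever long before time $T+1$. The algorithm does not depend on $H$ or $N$, so the bound holds for the best choice of both.

\begin{proof}
We may assume that $N\le m$ is an integer. For a state $h$, let $\tau$ be the return time of the chain started at $h$, and define $u$, $U=U(h)$, $\mu$ and $S_r$ as above. Let $r=\lfloor(N-1)/(2j)\rfloor$ and $U_0=(r+1)/2\ge N/(4j)$. Define
\[
\sigma=\min\{t:U(H_t)\ge U_0\},\qquad\mathcal G=\{\sigma\le m\}.
\]

Suppose $U(h)<U_0$. Since $\Pb(S_i\le T)$ is nonincreasing in $i$, we have $\Pb(S_r\le T)\le U(h)/(r+1)\le1/2$. Independence of increments gives $\Pb(S_{N-1}\le T)\le\Pb(S_r\le T)^{2j}\le T^{-2}$. On $\{N_T\ge N\}\setminus\mathcal G$, there is a time $t\le m$ at which $U(H_t)<U_0$ and after which $H_t$ is revisited $N-1$ times within $T$ steps. The Markov property and a union bound give
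\begin{equation}\label{eq:G}
\Pb\big(\{N_T\ge N\}\setminus\mathcal G\big)\le1/T .
\end{equation}

Now fix $s\le m$ and condition on $H_{1:s}$, on the event $\sigma=s$. Write $h=H_s$. Let $\chi_a$ be the law of the state after $a$ steps from $h$, restricted to the event $\tau>a$. It has mass $\Pb(\tau>a)$. By decomposing at the last visit to $h$, the conditional law of $H_t$ for $s\le t\le T$ is $\sum_{a=0}^Tu(t-s-a)\chi_a$. Therefore
\[
\E[\bar E^i\mid H_{1:s}]=\frac1m\sum_{a=0}^T\int\sum_{k=1}^mu(t_0-s-a-k)\,\bar e^{\,i}_k(h')\ \chi_a(dh').
\]
The inner sum is $(u*\bar e^{\,i}(h'))(t_0-s-a)$, and $\bar e^{\,i}(h')$ is $\Lambda$-balanced. The masses of the $\chi_a$ add up to $\mu$. By Proposition~\ref{prop:renewal}, inequality \eqref{eq:wald} and Theorem~\ref{thm:alg},
\[
\big|\E[\bar E^i\mid H_{1:s}]\big|\lesssim\frac{\mu\,\Lambda\sqrt U\log^2T}m\lesssim\frac{\Lambda\log^2T}{\sqrt{U_0}}\lesssim\frac{\log^3T}{\sqrt N}.
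\]
The same bound follows for $|\E[\bar E^i\one_{\mathcal G}]|$. Since $|\bar E^i|\le1$, the first claim follows from \eqref{eq:reduction} and \eqref{eq:G}. For the second, the loss lies in $[0,1]$, so
\[
\E[\ell_{T+1}(\hat\lambda)\one(N_T\ge N)]\le\E[\ell_{T+1}(\hat\lambda)\one_{\mathcal G}]+\frac1T=\eps\Pb(\mathcal G)+\E[\bar E^{\rk}\one_{\mathcal G}]+\frac1T.\qedhere
\]
\end{proof}

A chain with $d$ states always has $N_T\ge m/d$. This gives the following.

\begin{corollary}[Hidden Markov models]\label{cor:hmm}
If the data has a state process with $d$ states, then
\[
\err\lesssim\sqrt{\frac dT}\,\log^3T .
\]
\end{corollary}

The chain may be periodic, reducible or arbitrarily slow to mix. The initial state and the emission laws are unrestricted. In particular, balanced RCPS handles Example~\ref{ex:cycle} without being told the period.

We next consider continuous states. Let
\begin{equation}\label{eq:nonlinear}
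x_{t+1}=f_\star(x_t)+w_t\in\R^n,\qquad y_t=x_{t+1},
\end{equation}
where the $w_t$ are iid with a continuous density $p$ and are independent of $x_1$. Say that the noise has \emph{resolution} $r>0$ if
\[
\Pb\Big(\inf_{\|v\|\le r}p(w_1+v)<\tfrac15\,p(w_1)\Big)\le T^{-2}.
\]
If $\log p$ is $L$-Lipschitz, as for Laplace or Student noise, then $r=1/L$ works. For Gaussian noise with covariance at least $\varsigma^2I$, one can take $r=\varsigma/(\sqrt n+2\sqrt{\log T})$. Indeed, the whitened noise has norm at most $\sqrt n+2\sqrt{\log T}$ with probability at least $1-T^{-2}$, and the density ratio is then at least $e^{-3/2}>1/5$.

Fix a partition of $\R^n$ into congruent cubes of diameter $r$. Let $\hat N$ be the largest number of the points $x_1,\dots,x_m$ that lie in one cube.

\begin{corollary}[Arbitrary nonlinear dynamics]\label{cor:nonlinear}
Suppose the noise has resolution $r$. For every measurable $f_\star$ and every law of $x_1$, both conclusions of Theorem~\ref{thm:main} hold with $\hat N$ in place of $N_T$, for a larger universal constant $c_0$.
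\end{corollary}

The count $\hat N$ is observable. Fix $N$ with $\gamma_N<\eps$, run balanced RCPS at tolerance $\eps-\gamma_N$, and return $\lambda=1$ instead if $\hat N<N$. By the second conclusion, this rule has risk at most $\eps$ for \emph{every} $f_\star$, with no error term.

For a scalar system that spends half of its first $m$ steps in $[-R,R]$ with probability $1-\delta$, the pigeonhole principle gives $\err\lesssim\sqrt{(1+R/r)/T}\,\log^3T+\delta$. With Gaussian noise of variance $\varsigma^2$, such systems can need $e^{\Omega(R^2/\varsigma^2)}$ steps to mix, as $f_\star(x)=\frac R2\operatorname{sign}(x)$ shows. The trajectory length we require is nearly linear in $R/\varsigma$.

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
We split the chain retrospectively, as in \cite{mykland1995}. Let $p_-(x,y)$ be the infimum of $p(y'-f_\star(x))$ over $y'$ in the cube containing $y$. Given the path, toss independent coins at times $t\ge2$, with heads probability $p_-(x_{t-1},x_t)/p(w_{t-1})$. On heads, let $H_t$ be the label of the cube containing $x_t$. On tails, and at $t=1$, let $H_t=x_t$.

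Given the path and coins up to time $t-1$, the density of $x_t$ restricted to heads is $p_-(x_{t-1},\cdot)$, which is constant on each cube. So given $H_{1:t}$, the point $x_t$ is uniform on the cube if $H_t$ is a label, and equals $H_t$ otherwise. The future is generated from $x_t$ by fresh randomness in a time-invariant way. Thus $H$ is a state process.

We may assume that $2\le N\le m$ is an integer. With probability at least $1-1/T$, all coins up to time $m$ have heads probability at least $1/5$. On such a path with $\hat N\ge N$, some cube receives at least $N-1$ tosses. By a Chernoff bound, at least $(N-1)/10\ge N/20$ of them are heads, except with probability $e^{-(N-1)/40}$. Hence
\[
\Pb(\hat N\ge N,\ N_T<N/20)\le1/T+e^{-(N-1)/40}\lesssim N^{-1/2}.
\]
Apply Theorem~\ref{thm:main} with $\lceil N/20\rceil$ in place of $N$.
\end{proof}

\section{Risk Control for Marginally Stable Systems}\label{sec:lin}

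A chain of integrators or a random walk in three dimensions escapes to infinity, so Theorem~\ref{thm:main} says little about it. Such a system loses track of time for another reason: the law of its state changes slowly. The same algorithm benefits from this too.

\subsection{Preliminaries}

\begin{proposition}[Slowly changing laws]\label{prop:slow}
Let $H$ be a state process, let $\Pb_t$ be the law of $H_t$, and put $V=1+\sum_{t=m}^{T-1}\|\Pb_{t+1}-\Pb_t\|_{\TV}$. Then $|\E\bar E^i|\le\Lambda\sqrt{V/m}$ for every $i$.
\end{proposition}

\begin{proof}
Let $p_t$ be the density of $\Pb_t$ with respect to a common dominating measure. For a state $h$ and a level $y>0$, let $D(h,y)=\{k\in[m]:p_{t_0-k}(h)>y\}$, and let $J(h,y)$ be its number of maximal intervals. Integrating over $h$ and $y$,
\[
m\,\E\bar E^i=\iint\sum_{k\in D(h,y)}\bar e^{\,i}_k(h),\qquad\iint|D|=m,\qquad\iint J\le V .
\]
The last inequality counts upcrossings of the level $y$, using $\int(p_{t+1}-p_t)_+=\|\Pb_{t+1}-\Pb_t\|_{\TV}$. Balance on intervals bounds the inner sum by $\Lambda\sqrt{J|D|}$ in absolute value. The Cauchy--Schwarz inequality finishes the proof.
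\end{proof}

The next bound on the growth of Gramians does not depend on the norm or Jordan structure of $A$.

\begin{proposition}[Gramian growth]\label{prop:gram}
Let $A\in\R^{n\times n}$ have $\rho(A)\le1$, and let $\Sigma_t=\sum_{i<t}A^iGG^\top(A^i)^\top$. For all positive integers $L$ and $r$, we have $\Sigma_{Lr}\preceq9^L\,\Sigma_{nr}$.
\end{proposition}

\begin{proof}
Let $F=A^r$ have eigenvalues $\alpha_1,\dots,\alpha_n$. By Newton interpolation, the remainder of $z^i$ modulo the characteristic polynomial of $F$ is $\sum_{l<n}a_{il}(z-\alpha_1)\cdots(z-\alpha_l)$. The divided difference $a_{il}$ is a sum of $\binom il$ monomials in the eigenvalues, so $|a_{il}|\le\binom il$. By the Cayley--Hamilton theorem, $F^i=\sum_{l<n}c_{il}F^l$ with real coefficients satisfying $\sum_l|c_{il}|\le\sum_l\binom il2^l\le3^i$. The Cauchy--Schwarz inequality gives
\[
F^i\Sigma_r(F^i)^\top\preceq9^i\sum_{l<n}F^l\Sigma_r(F^l)^\top=9^i\,\Sigma_{nr}.
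\]
Sum over $i<L$.
\end{proof}

\subsection{Results}

Consider the hidden linear system
\begin{equation}\label{eq:lti}
h_{t+1}=Ah_t+Gw_t\in\R^n,\qquad Z_t=\Phi(h_t,h_{t+1},v_t).
\end{equation}
Here the $w_t\sim N(0,I)$ are iid, the $v_t$ are iid with any law, and $\Phi$ is any measurable sensor. The initial state is $h_0=G\zeta$ for a random vector $\zeta$, and $\zeta$, $(w_t)$ and $(v_t)$ are independent.

\begin{theorem}[Balanced RCPS, marginal stability]\label{thm:lin}
For every $A$ with $\rho(A)\le1$, every $G$ and every $\Phi$,
\[
\err\lesssim\frac{n\,\big(\sqrt{\log T}+\E\|\zeta\|\big)}{\sqrt T}.
\]
\end{theorem}

Jordan blocks of any size are allowed anywhere on the unit circle. For strictly stable systems the bound has no factor of $1/(1-\rho(A))$, in contrast to bounds obtained by blocking.

\begin{proof}
The state stays in the reachable subspace of $(A,G)$. If that subspace is $\{0\}$, Proposition~\ref{prop:slow} applies with $V=1$. Otherwise restrict to it, so that $\Sigma_t\succ0$ for $t\ge n$. We may assume that $T/n^2$ exceeds a large universal constant, since the claim is trivial otherwise. Take $r=\lfloor m/(2n)\rfloor$ and $L=\lceil T/r\rceil\lesssim n$. With $D_t=\log\det\Sigma_{t+1}-\log\det\Sigma_t\ge0$, Proposition~\ref{prop:gram} gives
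\begin{equation}\label{eq:logdet}
\sum_{t=nr}^{T-1}D_t\le nL\log9\lesssim n^2 .
\end{equation}

Suppose first that $\zeta=0$, so that $\Pb_t=N(0,\Sigma_t)$. Since $\Sigma_t\preceq\Sigma_{t+1}$, the density of $\Pb_{t+1}$ is everywhere at least $e^{-D_t/2}$ times that of $\Pb_t$. Hence $\|\Pb_{t+1}-\Pb_t\|_{\TV}\le D_t/2$, and $V\lesssim n^2$. Proposition~\ref{prop:slow} gives $|\E\bar E^i|\lesssim n\sqrt{\log T/T}$.

For general $\zeta$, note that $nr\le m/2$. By \eqref{eq:logdet}, some $t\in[nr,m]$ has $D_t\lesssim n^2/T$, and in particular $D_t\le1$. Let $X=\Sigma_t^{-1/2}A^tG$. Then $1+\|X\|^2\le\det(I+XX^\top)=e^{D_t}$, so $\|X\|\lesssim n/\sqrt T$. By Pinsker's inequality, the law of $h_t$ is within total variation distance $\frac12\|X\|\,\E\|\zeta\|$ of its law when $\zeta=0$. The variables $\bar E^i$ involve only data after time $m$, so their means change by at most $\|X\|\,\E\|\zeta\|$. Apply \eqref{eq:reduction}.
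\end{proof}

\section{Limits of Single Trajectory Risk Control}\label{sec:low}

Any rule can avoid undercoverage by enlarging its sets. In this section we show how much it must enlarge them on iid data in order to be valid on the classes above.

\subsection{Preliminaries}

We use the miscoverage loss, with data $Z_t=s_t$ consisting of scores alone. A \emph{rule} is any randomized function of $s_{1:T}$ with value $\hat\lambda\in[0,1]$. It may depend on $T$ and on the class of systems. Its \emph{inflation} is
\[
\Delta=\Big(\E\big(\hat\lambda-(1-\eps)\big)_+^2\Big)^{1/2}\qquad\text{for iid uniform scores.}
\]
Split CP and the plain rule have $\Delta\lesssim T^{-1/2}$. So does balanced RCPS, by Theorem~\ref{thm:alg}(b).

\begin{proposition}[Undetected tilts]\label{prop:tilt}
Let $J_1,\dots,J_{T+1}\in\{0,1\}$ be random marks, and let $\theta\in(0,1]$. Given the marks, let the scores be independent with densities $1+\theta J_t(2s-1)$ on $(0,1]$. If $\E\exp\big(\frac{\theta^2}6\sum_{t\le T}J_t\big)\le\frac32$, then every rule satisfies
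\[
\Pb(s_{T+1}>\hat\lambda)\ge\eps+\theta\,\eps(1-\eps)\,\Pb(J_{T+1}=1)-3\Delta .
\]
\end{proposition}

\begin{proof}
Given the marks and $\hat\lambda=\lambda$, the miscoverage probability is $1-\lambda+\theta J_{T+1}\lambda(1-\lambda)$. Its slope in $\lambda$ lies in $[-2,0]$, so it is at least $\eps+\theta J_{T+1}\eps(1-\eps)-2(\lambda-1+\eps)_+$. Given the marks, the likelihood ratio of $s_{1:T}$ with respect to iid uniform scores has second moment $(1+\theta^2/3)^{\sum_{t\le T}J_t}$. The Cauchy--Schwarz inequality, followed by averaging over the marks, gives $\E(\hat\lambda-1+\eps)_+\le\frac32\Delta$.
\end{proof}

\subsection{Results}

\begin{theorem}[Lower bounds]\label{thm:low}
There is a universal $c_1>0$ such that, for every rule, each class below contains a system with
\[
\Pb(s_{T+1}>\hat\lambda)\ge\eps+c_1\eps(1-\eps)\min(1,\Gamma)-3\Delta .
\]
\begin{enumerate}
\item[(a)] Hidden Markov models with $d$ states, with $\Gamma=\sqrt{d/T}$.
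\item[(b)] Systems \eqref{eq:lti} of dimension $n$ with $\rho(A)=1$ and $h_0=0$, with $\Gamma=n/\sqrt T$.
\item[(c)] Scalar systems \eqref{eq:lti} with a given $A>1$ and $h_0=0$, with $\Gamma=\sqrt{A^2-1}$.
\end{enumerate}
Moreover, if $\eps\le1/2$, there is a system with a two-state state process for which
\[
\Pb\Big(\Pb\big(s_{T+1}>\hat\lambda\mid s_{1:T},\hat\lambda\big)\ge\tfrac32\eps\Big)\ge0.49-\frac{8\Delta^2}{\eps^2}.
\]
\end{theorem}

For fixed $\eps$, every rule thus pays order $\min(1,\Gamma)$, either in undercoverage or in inflation. Balanced RCPS pays no more than this, up to logarithms, in cases (a) and (b). The system in (a) has $N_T=\lceil m/d\rceil$, so the exponent of $N$ in Theorem~\ref{thm:main} is optimal. The bound in (c) does not decay with $T$, so the condition $\rho(A)\le1$ cannot be relaxed to any larger constant. The last statement explains why our guarantees are marginal. It is a single trajectory analog of the known barriers to conditional validity \cite{vovk2012}.

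\begin{proof}
(a) Let the state run through a deterministic cycle of length $d$, and mark the times congruent to $T+1$ modulo $d$. There are at most $T/d$ marked training times. Proposition~\ref{prop:tilt} applies with $\theta=\min(1,\sqrt{d/T})$, since $e^{1/6}\le3/2$.

For (b) and (c), fix a vector $a$ and let $\sigma_t^2=\operatorname{Var}(a^\top h_t)$. Use the marks $J_t=\one(|a^\top h_t|>\sigma_{T+1})$, with a sensor that emits the corresponding tilted score. Then $\Pb(J_{T+1}=1)\ge0.3$. Put
\[
N_0=\sum_{t\le T}\frac{\sigma_t^2}{\sigma_{T+1}^2},\qquad\theta=\min(1,N_0^{-1/2}).
\]
Since $J_t\le(a^\top h_t)^2/\sigma_{T+1}^2$, the variable $\theta^2\sum_{t\le T}J_t$ is at most a nonnegative combination of squared standard normals with total weight at most one. By Jensen's inequality, the exponential moment in Proposition~\ref{prop:tilt} is at most $\sqrt{3/2}$. It remains to show that $N_0\lesssim\Gamma^{-2}$ for suitable choices.

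(c) Take $a=G=1$. Then $\sigma_{t+1}^2\ge A^2\sigma_t^2$, so $N_0\le1/(A^2-1)$.

(b) Let $A$ be the $n\times n$ Jordan block with eigenvalue one, and let $G$ be the last basis vector. The entries of $A^iG$ are $\binom i{n-1},\dots,\binom i0$. So for any polynomial $g$ of degree less than $n$, we can choose $a$ with $a^\top A^iG=g(T-i)$. Then
\[
N_0=\frac{\sum_{k=0}^Tk\,g(k)^2}{\sum_{k=0}^Tg(k)^2}.
\]
Let $l$ be the largest odd integer with $3(l-1)/2\le n-1$, so that $l\ge n/3$. Define
\[
g(k)=\Big(\frac{\sin l\phi}{l\sin\phi}\Big)^3,\qquad\sin^2\phi=\frac kT,\quad\phi\in[0,\pi/2].
\]
This is a polynomial in $k$ of degree $3(l-1)/2$. Put $b=T/l^2$. We have $|g(k)|\le\min(1,(b/k)^{3/2})$, so the numerator of $N_0$ is at most $b^2+b^3\sum_{k>b}k^{-2}\le3b^2$. For $0\le k\le b$ we have $l\phi\le\pi/2$, and hence $g(k)\ge(2/\pi)^3$. So the denominator is at least $(2/\pi)^6b$. Thus $N_0\lesssim T/n^2$.

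For the last statement, divide $(0,1]$ into $100T^2$ equal cells, and let $F$ assign a bit to each cell. Let $H_1$ be a fair bit. Draw $s_t$ uniformly from $(1/2,1]$ if $H_t=1$ and from $(0,1/2]$ otherwise, and let $H_{t+1}$ be the bit of the cell containing $s_t$. For each $F$, this is a two-state system.

Now draw $F$ uniformly and reveal its bits as they are needed. Until a cell repeats, each new state is a fresh fair bit. So $(s_{1:T},H_{T+1})$ is within total variation distance $0.01$ of iid uniform scores together with an independent fair bit. Under the latter law, Markov's inequality shows that the event $\{H_{T+1}=1,\ \hat\lambda\le1-3\eps/4\}$ has probability at least $\frac12(1-16\Delta^2/\eps^2)$. Hence some fixed $F$ gives this event probability at least $0.49-8\Delta^2/\eps^2$. For that $F$, the state $H_{T+1}$ is determined by $s_T$, and on the event the conditional miscoverage is at least $3\eps/2$.
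\end{proof}

\section{Discussion}

We have shown that risk can be controlled at a prescribed time from one trajectory, without mixing or stationarity. Up to logarithms, the effective sample size is the number of visits to a single state. It is $T/d$ for systems with $d$ hidden states, and $T/n^2$ for marginally stable linear systems of dimension $n$. For explosive systems it stays bounded in the worst case.

The results also connect online and offline CP, as Lee and Matni \cite{lee2024} proposed. One online algorithm controls expected time-averaged risk on adversarial sequences and reduces to ordinary RCPS on iid data. Started at a random time, it controls fixed-time risk on the dynamical systems between these extremes. The bounds on $\E\bar E^i$ use nothing about the algorithm except balance, so they apply to any bounded online objective that can be balanced on progressions.

Several limitations remain. The blackbox model is fixed in advance, and the dynamics must be time-invariant. Theorem~\ref{thm:lin} assumes Gaussian process noise. We have not optimized constants or logarithms, and the family of tests, although polynomial, is too large for real-time use. Finding a much smaller family with the same guarantees is a natural next step.

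\end{document}
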